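# Sharp Horizon Bounds for Linear MPC with Bounded Constraints and Separable Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long the horizon of a linear model predictive control (MPC) problem must be if small constraint margins, without any terminal region, are to ensure recursive feasibility on the whole feasible set. The system is stabilizable, and its constraint sets are polytopes with the origin in their interior. Among all tightenings that retain a $(1-\delta)$-multiple of these sets, the separable margins of Shi, Jiang, Oravec, and Houska attain the shortest horizon up to an additive term that stays bounded as $\delta\to0$. This holds for each individual plant. The guarantee covers every feasible plan and tolerates errors proportional to $\delta$.

Matching examples give the exact worst-case coefficient of $\ln(1/\delta)$ in the horizon and the leading asymptotics of the worst-case additive term. For rational data, the shortest horizon is either bounded or of order $\ln(1/\delta)$. A three-state example shows that this dichotomy fails for real data.

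## 1 Introduction

Parallel MPC algorithms rely on constraints that split into small blocks [2]. Invariant terminal regions, the usual source of recursive feasibility, rarely split in this way. Shi, Jiang, Oravec, and Houska [1] construct time-varying margins that preserve separability and absorb the errors of a truncated solver. Their feasibility result [1, Lemma 2] still contains an ellipsoidal terminal region. They leave this region out of the implementation by assuming that the finite- and infinite-horizon optimal costs agree. This raises two questions: can the margins alone take over the role of the terminal region, and how short can the horizon then be?

Without margins and terminal constraints, the whole feasible set is recursively feasible only if the maximal control invariant set is finitely determined [3]; see also [4]. Cost-based analyses avoid this condition by considering optimal plans and a restricted set of initial states. Boccia, Grüne, and Worthmann [5] treat compact subsets of the interior of the maximal control invariant set. Köhler, Müller, and Allgöwer [6] combine geometric margins with a long horizon and obtain robust feasibility on sublevel sets of the optimal cost. A recent cost-based analysis is [7].

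The closest quantitative results come from set computations. Blanchini [8] and Rungger and Tabuada [9] show that a small reserve makes invariant set iterations stop after finitely many steps. Schulze Darup and Cannon [10] prove geometric convergence for controllable systems, and Liu and Ozay [11] study exponential convergence of backward reachable sets. The iteration in [10] can be read as MPC with geometrically shrinking constraints, so a logarithmic upper bound on the horizon is implicit there. To our knowledge, these works neither identify the shortest horizon of a given plant nor provide lower bounds that hold for all margins.

### Outline

Section 2 introduces the setting, including a number $L$ that measures the quality of a contractive set. Section 3 derives a lower bound $H(\delta)$ on the horizon. Section 4 contains the main result: the margins of [1] need no terminal region once the horizon reaches $H(\delta)+O(1)$.

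Section 5 shows that the bounds cannot be improved. The worst-case coefficient of $\ln(1/\delta)$ is $1/\ln(1+1/L)$, even if arbitrary time-varying boxes are allowed. The worst-case additive term is $(1+o(1))L\ln L$, for classes of plants whose shape ratio $\gamma$ in (1) is at least two. These results concern horizons and tolerated errors. They do not bound the number of solver iterations.

### Notation

The symbols $\oplus$ and $\ominus$ stand for Minkowski addition and Pontryagin subtraction, and $e_i$ is the $i$-th unit vector. A *trajectory* is a sequence of pairs $\xi_k=(y_k,w_k)$ with $y_{k+1}=Ay_k+Bw_k$. We repeatedly use that $s\mathbb D\oplus t\mathbb D=(s+t)\mathbb D$ for convex $\mathbb D$ and $s,t\ge0$.

## 2 MPC with Separable Margins

A *plant* consists of a stabilizable pair $(A,B)$ and bounded polyhedra $\mathbb X\subset\mathbb R^{n_x}$ and $\mathbb U\subset\mathbb R^{n_u}$ that contain the origin in their interior. We write $\mathbb G=\mathbb X\times\mathbb U$.

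### 2.1 Contractive and invariant sets

For every plant there are a gain $K$, a compact convex set $\mathbb Z$, and numbers $0<\beta<1<\gamma$ such that

$$
(A+BK)\mathbb Z\subseteq\beta\mathbb Z,\qquad \mathbb Z\subseteq\mathbb X\subseteq\gamma\mathbb Z,\qquad K\mathbb Z\subseteq\mathbb U. \tag{1}
$$

A small Lyapunov ellipsoid is one choice, but other shapes are permitted. If (1) can be satisfied, the plant is said to be of *class* $(\beta,\gamma)$. We put

$$
\mathbb S=\{(z,Kz)\mid z\in\mathbb Z\}\subseteq\mathbb G,\qquad L=\frac{\gamma-1}{1-\beta}.
$$

Let $\mathcal C_N$ be the set of initial states of trajectories with $y_0,\dots,y_N\in\mathbb X$ and $w_0,\dots,w_{N-1}\in\mathbb U$. These polytopes decrease to the maximal control invariant set $\mathcal C_\infty$, which is compact and convex and contains $\mathbb Z$. The set $\mathcal C_\infty$ is *finitely determined* if $\mathcal C_N=\mathcal C_{N+1}$ for some $N$, in which case $\mathcal C_N=\mathcal C_\infty$. For $0<\delta<1$, define

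$$
H(\delta)=\min\{N\ge0\mid(1-\delta)\,\mathcal C_N\subseteq\mathcal C_\infty\}. \tag{2}
$$

### 2.2 Admissible sets

A *scheme* with horizon $N\ge1$ consists of compact convex sets $\mathbb Y_0,\dots,\mathbb Y_N\subseteq\mathbb X$ and $\mathbb W_0,\dots,\mathbb W_{N-1}\subseteq\mathbb U$. Its *plans* are the trajectories with $y_k\in\mathbb Y_k$ and $w_k\in\mathbb W_k$. The admissible set $\mathcal A$ collects the first pairs $(y_0,w_0)$ of all plans, and the feasible set $\mathcal F$ collects their initial states.

**Definition 1.** A scheme

- has *depth* $\delta$ if $(1-\delta)\mathbb X\subseteq\mathbb Y_k$ and $(1-\delta)\mathbb U\subseteq\mathbb W_k$ at all stages, including the last;
- is *recursively feasible* if every $x\in\mathcal F$ admits some $u\in\mathbb U$ with $Ax+Bu\in\mathcal F$;
- *tolerates* a set $\mathbb E\ni0$ if $Ax+Bu+e\in\mathcal F$ for all $(x,u)\in\mathcal A$ and all $e\in\mathbb E$.

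Our lower bounds assume only the second property. Our upper bounds establish the third, which is stronger and is the conclusion of [1, Lemma 2]. Let $N^\star(\delta)$ be the shortest horizon of a recursively feasible scheme of depth $\delta$. The competing schemes need be neither separable nor monotone in $k$.

### 2.3 Time-varying margins

Write $\mathbb G_k=\mathbb Y_k\times\mathbb W_k$. The upper bounds apply to all margins that are defined for every $k\ge0$ and satisfy

$$
(1-\delta)\mathbb G\subseteq\mathbb G_k\subseteq\mathbb G,\qquad \mathbb G_{k+1}\oplus c\,\delta\beta^k\,\mathbb S\subseteq\mathbb G_k \tag{3}
$$

with a constant $c\in(0,1]$. The second inclusion is the usual nesting condition of constraint tightening [12]. By convexity of $\mathbb S$, the sets

$$
\mathbb Y_k=\mathbb X\ominus\delta(1-\beta^k)\mathbb Z,\qquad \mathbb W_k=\mathbb U\ominus\delta(1-\beta^k)K\mathbb Z \tag{4}
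$$

satisfy (3) with $c=1-\beta$. These are the margins of [1], whose ellipsoid of inner radius $r$ is $\delta\mathbb Z$ in our notation. A second choice requires no knowledge of $K$ or $\mathbb Z$:

$$
\mathbb G_k=\Big(1-\frac{\delta k}{k+1}\Big)\mathbb G,\qquad c=\min_{k\ge0}\frac{\beta^{-k}}{(k+1)(k+2)}>0. \tag{5}
$$

Both choices alter only the right-hand sides of the constraints, so they preserve any separable structure.

## 3 Contractive Sets and Finite Horizons

### 3.1 Fading out a trajectory

Convex interpolation between a feasible trajectory and a local controller is a classical device; see, for example, [5, 13]. Here the interpolation weight grows geometrically along the horizon. Scaling a trajectory down frees part of the constraint set, and the feedback $K$ uses this part to scale the trajectory down further. For $0<\omega\le1$, let

$$
\mu_\omega=\frac{\gamma-\omega\beta}{\gamma-\omega}>1,\qquad\text{so that}\qquad \omega\beta+\gamma(\mu_\omega-1)=\omega\mu_\omega,\qquad \mu_1=1+\frac1L. \tag{6}
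$$

**Lemma 1.** *Let $\xi$ be an infinite trajectory with $y_0,\dots,y_m\in\mathbb X$, and let $e\in\varepsilon\mathbb Z$ with $\varepsilon\ge0$. For $\eta\in[0,1]$, put $\eta_k=\eta\,\mu_\omega^{\min\{k-m,0\}}$. Then there is a trajectory $\xi^+$ that starts at $y_0+e$ and satisfies*

$$
\xi_k^+\in\{(1-\eta_k)\xi_k\}\oplus\omega\eta_k\mathbb S\oplus(\gamma\eta_0+\varepsilon)\beta^k\mathbb S\qquad\text{for all }k\ge0. \tag{7}
$$

*Proof.* Define $\xi_k^+=(1-\eta_k)\xi_k+(z_k,Kz_k)$, where

$$
z_0=\eta_0y_0+e,\qquad z_{k+1}=(A+BK)z_k+(\eta_{k+1}-\eta_k)y_{k+1}.
$$

Then $y_0^+=y_0+e$ and

$$
Ay_k^++Bw_k^+=(1-\eta_k)y_{k+1}+(A+BK)z_k=y_{k+1}^+ .
$$

It remains to show $z_k\in\zeta_k\mathbb Z$ for $\zeta_k=\omega\eta_k+(\gamma\eta_0+\varepsilon)\beta^k$. This is true for $k=0$, because $y_0\in\gamma\mathbb Z$. Suppose it holds for some $k<m$. Since $y_{k+1}\in\gamma\mathbb Z$, identity (6) gives

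$$
z_{k+1}\in\big(\beta\zeta_k+\gamma(\mu_\omega-1)\eta_k\big)\mathbb Z=\zeta_{k+1}\mathbb Z .
$$

For $k\ge m$ the weights are constant, and $z_{k+1}\in\beta\zeta_k\mathbb Z\subseteq\zeta_{k+1}\mathbb Z$. □

### 3.2 Convergence of the feasible sets

Let $g_N$ be the smallest $g\ge0$ with $\mathcal C_N\subseteq(1+g)\mathcal C_\infty$. If $g_N\le\delta$, then $H(\delta)\le N$.

**Lemma 2.** *For all $N,m\ge0$,*

$$
g_N\le\gamma\,(1+1/L)^{-N}\qquad\text{and}\qquad g_{N+m}\le2\gamma\,\mu_{1/2}^{-m}\,g_N .
$$

*In particular, $H(\delta)\le\lceil\log_{1+1/L}(\gamma/\delta)\rceil$.*

*Proof.* Given $x\in\mathcal C_N$, extend a corresponding trajectory arbitrarily. Apply Lemma 1 with $m=N$, $\omega=\eta=1$, and $\varepsilon=0$. The new trajectory starts at $x$ and stays in $(1+\gamma\mu_1^{-N})\mathbb G$ forever. This proves the first bound.

Given $x\in\mathcal C_{N+m}$, follow a corresponding trajectory for $m$ steps. Its state is then in $\mathcal C_N$, so it can be continued inside $(1+g_N)\mathbb G$. Apply Lemma 1 with $\omega=\frac12$, $\eta=\min\{1,2g_N\}$, and $\varepsilon=0$. Since $(1-\eta)(1+g_N)+\eta/2\le1$, the sum of the first two terms in (7) lies in $\mathbb G$ for all $k$. Hence $x\in(1+\gamma\eta_0)\mathcal C_\infty$, which proves the second bound. □

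**Remark 1.** The second bound allows one to estimate $g_N$ without knowing $\mathcal C_\infty$. Fix $m$ with $2\gamma\mu_{1/2}^{-m}\le\frac14$, and let $t\ge0$ be minimal with $\mathcal C_N\subseteq(1+t)\mathcal C_{N+m}$. Then $t\le g_N$ and $1+g_N\le(1+t)(1+g_N/4)$. Thus $t\le g_N\le2t$ whenever $t\le1$.

### 3.3 Lower bounds for a given plant

The number $H(\delta)$ limits both shallow margins and terminal regions that keep a distance from the boundary of $\mathcal C_\infty$.

**Proposition 1.**

*(a) Every plant satisfies $N^\star(\delta)\ge H(\delta)$.*

*(b) Let $0\le\theta<1$. A scheme of any depth with $\mathbb Y_N\subseteq\theta\,\mathcal C_\infty$ and $\mathcal F\supseteq(1-\delta)\mathcal C_\infty$ satisfies*

$$
N\ge H(\delta)-j,\qquad j=\Big\lceil\log_{1+1/L}\frac{\gamma}{1-\theta}\Big\rceil .
$$

*Proof.* (a) Depth $\delta$ implies $(1-\delta)\mathcal C_N\subseteq\mathcal F$. Recursive feasibility implies $\mathcal F\subseteq\mathcal C_\infty$.

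(b) Let $x\in\mathcal C_{N+j}$ be nonzero, and let $t>0$ be minimal with $x\in t\,\mathcal C_\infty$. In $N$ steps and within the constraints, $x$ can be steered into $\mathcal C_j$. By Lemma 2, this set lies in $(2-\theta)\mathcal C_\infty$. By assumption, $(1-\delta)x/t$ can be steered into $\theta\,\mathcal C_\infty$.

The mean of these two trajectories ends in $\mathcal C_\infty$, so it also starts there. Hence $(t+1-\delta)/2\le1$, that is, $t\le1+\delta$. Therefore $g_{N+j}\le\delta$. □

## 4 Recursive Feasibility without Terminal Regions

### 4.1 The shortest horizon

The inclusion in (2) says only that a scaled feasible set lies inside an invariant set. It does not make that feasible set invariant. Our main result shows that a fixed number of additional stages closes this gap.

**Theorem 1.** *Consider a plant of class $(\beta,\gamma)$, fix $\omega\in(0,1)$ and $\tau\in[0,1)$, and let the margins satisfy (3) with $0<\delta\le1-\omega$. If*

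$$
N\ge H(\delta)+m+1,\qquad m=\Big\lceil\log_{\mu_\omega}\frac{3\gamma}{(1-\omega)(1-\tau)\,c}\Big\rceil, \tag{8}
$$

*then the scheme tolerates $\tau c\,\delta\,\mathbb Z$, and $(1-\delta)\mathcal C_\infty\subseteq\mathcal F\subseteq\mathcal C_\infty$. Consequently,*

$$
H(\delta)\le N^\star(\delta)\le H(\delta)+m+1, \tag{9}
$$

*where $m$ does not depend on $\delta$.*

*Proof.* Let $(y,w)$ be any plan and let $e\in\tau c\delta\mathbb Z$. We construct a plan that starts at $y_1+e$.

The tail of the given plan shows that

$$
y_{m+1}\in\mathcal C_{N-m-1}\subseteq\mathcal C_{H(\delta)}\subseteq(1-\delta)^{-1}\mathcal C_\infty .
$$

Set $\xi_k=(y_{k+1},w_{k+1})\in\mathbb G_{k+1}$ for $k<m$. Continue from $y_{m+1}$ in such a way that $\xi_k\in(1-\delta)^{-1}\mathbb G$ for all $k\ge m$. The first $m+1$ states of $\xi$ lie in $\mathbb X$, so Lemma 1 applies with

$$
\varepsilon=\tau c\delta,\qquad \eta=\min\Big\{1,\frac{3\delta}{1-\omega}\Big\}.
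$$

The choice of $m$ gives $\gamma\eta_0\le(1-\tau)c\delta$. The last term in (7) is therefore contained in $c\delta\beta^k\mathbb S$.

We claim that the other two terms satisfy

$$
\{(1-\eta_k)\xi_k\}\oplus\omega\eta_k\mathbb S\subseteq\mathbb G_{k+1}\qquad\text{for all }k\ge0. \tag{10}
$$

Since $\omega\le1-\delta$, we have $\omega\mathbb S\subseteq\mathbb G_{k+1}$. This proves (10) for $k<m$ by convexity. It also proves (10) for $k\ge m$ if $\eta=1$.

In the remaining case, $k\ge m$ and $(1-\omega)\eta=3\delta<1$. The left side of (10) is then contained in $s\mathbb G$, where

$$
s=\frac{1-\eta}{1-\delta}+\omega\eta\le\frac1{1-\delta}-(1-\omega)\eta\le1+2\delta-3\delta=1-\delta .
$$

So (10) holds in this case too.

Combining (3), (7), and (10) yields $\xi_k^+\in\mathbb G_k$ for all $k\ge0$. Truncating $\xi^+$ gives the required plan. The inclusions for $\mathcal F$ follow as in Proposition 1(a), which also supplies the lower bound in (9). □

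For the margins (4), the tolerated set contains the ball of radius $\tau(1-\beta)r$. Thus [1, Lemma 2] remains true with its terminal region deleted, provided that (8) holds and the error radius is multiplied by $\tau$. The factor $\tau$ can be taken arbitrarily close to one. No property of the cost function is used.

By Proposition 1(b), a terminal region inside a fixed multiple $\theta\,\mathcal C_\infty$, $\theta<1$, saves at most a bounded number of stages compared with these margins. It can also be much worse. For $x^+=2x+u$ and $\mathbb X=\mathbb U=[-1,1]$, we have $H\equiv0$, so one horizon serves all small $\delta$. Steering $1-\delta$ into $[-\theta,\theta]$ takes at least $\log_2((1-\theta)/\delta)$ steps.

**Remark 2.** Boundedness of $\mathbb X$ cannot simply be dropped. Consider $p^+=p+v$, $v^+=v+u$ with $p\le1$ and $|u|\le1$. The state $(-Nv,v)$ belongs to $\mathcal C_N$ for every $v>0$. The braking distance is quadratic in $v$, so the $(1-\delta)$-multiple of this state lies outside $\mathcal C_\infty$ for large $v$. Hence the necessary inclusion in (2) fails for every $N$.

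### 4.2 Growth of the horizon

**Theorem 2.** *Suppose that $A$, $B$, and the inequalities defining $\mathbb X$ and $\mathbb U$ are rational. As $\delta\to0$, the horizon $N^\star(\delta)$ stays bounded if $\mathcal C_\infty$ is finitely determined. Otherwise, $N^\star(\delta)=\Theta(\ln(1/\delta))$.*

*Proof.* The upper bounds follow from (9) and Lemma 2. Assume that $\mathcal C_\infty$ is not finitely determined, and put $N=H(\delta)$.

The trajectories that define $\mathcal C_N$ form a polytope in $O(N+1)$ variables. After clearing denominators, each defining row, with its right-hand side, is an integer vector whose norm is bounded independently of $N$. Since $\mathcal C_N\not\subseteq\mathcal C_{N+1}$, some vertex has an initial state $x\notin\mathcal C_{N+1}$. By Cramer's rule and Hadamard's inequality, $x=\hat x/q$, where $q$ and the entries of $\hat x$ are integers of size $e^{O(N+1)}$.

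Now maximize $t\in[0,1]$ over the trajectories that define $\mathcal C_{N+1}$, subject to $qy_0=t\hat x$. The maximum $t^\star$ satisfies $1-\delta\le t^\star<1$. Only the $n_x$ added equations have large coefficients, so the same determinant estimate bounds the denominator of $t^\star$ by $e^{O(N+1)}$. Thus $\delta\ge1-t^\star\ge e^{-O(N+1)}$, and Proposition 1(a) completes the proof. □

### 4.3 Stability

Let $V_N(x)$ be the minimum of $y_N^\top Py_N+\sum_{k<N}\ell(\xi_k)$ over all plans from $x$. Here $\ell(y,w)=y^\top Qy+w^\top Rw$ with $Q,R\succ0$, and $P$ is the stabilizing Riccati solution. Let $V_\infty$ be the infinite-horizon optimal cost under the same margins. With a logarithmic horizon, the equality $V_N=V_\infty$ that [1] assumes holds automatically after the first step.

**Corollary 1.** *Fix the plant, the cost, $c$, and $\tau\in[0,1)$. There is a constant $C$ such that the following holds for all margins (3) with $\delta\le\frac12$ and all $N\ge C\ln(1/\delta)$. If $(x,u)\in\mathcal A$, $e\in\tau c\delta\mathbb Z$, and $x^+=Ax+Bu+e$, then $V_N(x^+)=V_\infty(x^+)<\infty$. Moreover, exact MPC is asymptotically stable on all of $\mathcal F$.*

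*Proof.* Repeat the construction of Theorem 1 with $\omega=\frac12$, $\eta=1$, and

$$
m=\Big\lceil\log_{\mu_{1/2}}\frac{\gamma}{(1-\tau)c\delta}\Big\rceil .
$$

For large $C$ we have $m\le N-1$. As $\eta=1$, the continuation of $\xi$ after stage $m$ can be arbitrary. The result is an infinite plan from $x^+$ that is in $\mathbb Z$ at stage $m$ and follows $K$ thereafter. Because $P$ gives the unconstrained optimal cost,

$$
V_N(x^+)\le V_\infty(x^+)\le\Big(m+\frac1{1-\beta^2}\Big)\max_{\mathbb G}\ell=O(\ln(1/\delta)).
$$

The rest is a standard argument [14]. Fix a sublevel set $\Omega$ of $x^\top Px$, with positive level, on which the LQR state-input pairs lie in $\frac12\mathbb G$. Outside $\Omega$, the stage cost is bounded away from zero. For large $C$, the minimizing plan must therefore visit $\Omega$ before stage $N$. By uniqueness of the minimizer, it follows the LQR from then on. It thus extends to an infinite plan of equal cost, and $V_N(x^+)=V_\infty(x^+)$.

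Since $\mathbb G_{k+1}\subseteq\mathbb G_k$, the shift of this extension is again a plan. Under exact MPC, $V_\infty$ therefore decreases by at least the stage cost at each step after the first. The state converges to zero, and on $\Omega$ the controller is the LQR. □

## 5 Case Studies

The first two examples show that both terms of the horizon bound are sharp. In both, $0<\beta<1<\gamma$ are given, $\mathbb Z$ is a polytope, and $\mu>1+1/L$ is arbitrary. The last condition is equivalent to

$$
\frac{\mu-\beta}{\mu-1}<\gamma. \tag{11}
$$

### 5.1 A sheared invariant set

One might hope to shorten the horizon with deep separable constraints, such as a well-chosen terminal box. In the worst case, this does not improve the leading term.

**Theorem 3.** *For every $\mu>1+1/L$, there are a constant $\vartheta>0$ and a plant of class $(\beta,\gamma)$ with two states and box constraints that has the following property. If a recursively feasible scheme of any depth uses axis-parallel boxes $\mathbb Y_k$ and satisfies $\mathcal F\supseteq(1-\delta)\mathcal C_\infty$, then*

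$$
N\ge\log_\mu\frac{\vartheta}{(1+\vartheta)\,\delta}.
$$

*Proof.* Let

$$
T=\begin{pmatrix}1&\vartheta\\0&1\end{pmatrix},\qquad A=\mu I,\qquad B=(\mu-1)T^{-1},
$$

with $\mathbb X=[-1-\vartheta,1+\vartheta]\times[-1,1]$ and $\mathbb U=[-1,1]^2$. The vector $s=Tx$ obeys $s^+=\mu s+(\mu-1)u$. A component of modulus at most one can be held constant, and any larger component diverges. Hence

$$
\mathcal C_\infty=\{x\mid\|Tx\|_\infty\le1\}\subseteq\mathbb X\subseteq(1+2\vartheta)\mathcal C_\infty .
$$

By (11), the choices $\mathbb Z=\frac{1+2\vartheta}{\gamma}\mathcal C_\infty$ and $K=-\frac{\mu-\beta}{\mu-1}T$ satisfy (1) for small $\vartheta$.

The claim is trivial if $\delta\ge\mu^{-N}$, so let $\sigma=\mu^{-N}-\delta>0$. Take plans $y'$ and $y''$ from the states $(1-\delta)T^{-1}(1,1)^\top$ and $(1-\delta)T^{-1}(1,-1)^\top$. The input bounds imply

$$
e_2^\top y_k'\ge1-\delta\mu^k,\qquad e_2^\top y_k''\le-(1-\delta\mu^k).
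$$

For $k\le N$ we have $\sigma\mu^k\le1-\delta\mu^k$. The box $\mathbb Y_k$ therefore contains

$$
y_k=\tfrac12(y_k'+y_k'')+\sigma\mu^ke_2 .
$$

Together with the averaged inputs, these states form a plan. Recursive feasibility forces $y_0\in\mathcal C_\infty$, so $e_1^\top Ty_0=1-\delta+\vartheta\sigma\le1$. Rearranging gives the claim. □

For this plant, the non-separable terminal region $\mathcal C_\infty$ would permit $N=1$, so the growth is due to separability. By Theorem 1 and Lemma 2, the margins (4) cover $(1-\delta)\mathcal C_\infty$ with $N\le\log_{1+1/L}(1/\delta)+O(1)$ on the entire class. Since $\mu$ can approach $1+1/L$, the coefficient $1/\ln(1+1/L)$ is optimal.

### 5.2 A periodically active constraint

The next plant has a constraint that tightens briefly and periodically. When such an event first enters the horizon, the controller must compensate for it with the room gained in a single shift.

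**Theorem 4.** *For every $\mu>1+1/L$, there is a plant of class $(\beta,\gamma)$, with dimension depending on $\mu$, such that for all sufficiently small $\delta$*

$$
N^\star(\delta)\ge H(\delta)+\log_\mu\frac1{16(\mu-1)}-1. \tag{12}
$$

*Consequently, as $L\to\infty$ with $\gamma\ge2$,*

$$
\sup_{\text{plants of class }(\beta,\gamma)}\ \limsup_{\delta\to0}\,\big(N^\star(\delta)-H(\delta)\big)=(1+o(1))\,L\ln L. \tag{13}
$$

*Proof.* **The plant.** Choose an integer $\nu$ with $\mu^{\nu-1}\ge3$, and let $\Pi$ be the cyclic shift on $\mathbb R^\nu$. For small $\vartheta>0$, put $a=(\mu-1)\vartheta\le1$ and consider

$$
p^+=\mu p+(\mu-1)u,\qquad q^+=\Pi q+v,
$$

$$
\mathbb X=\{|p+a\,e_1^\top q|\le1+a,\ \|q\|_\infty\le1\},\qquad \mathbb U=\{|u|+\vartheta\|v\|_\infty\le1\}.
$$

The input $(u,v)=(-p,0)$ keeps the unit cube invariant, while $|p^+|-1\ge\mu(|p|-1)$ for every input in $\mathbb U$. Thus $\mathcal C_\infty=[-1,1]^{1+\nu}$. Since $\mathbb X\subseteq(1+2a)\mathcal C_\infty$, we also get $g_N\le2a\mu^{-N}$. For small $\delta$, this gives

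$$
H(\delta)\le\log_\mu(2a/\delta)+1. \tag{14}
$$

By (11), condition (1) holds for small $\vartheta$ with $\mathbb Z=\frac{1+2a}\gamma\mathcal C_\infty$ and the feedback $u=-\frac{\mu-\beta}{\mu-1}p$, $v=-\Pi q$. Fix such a $\vartheta$.

Consider any scheme of depth $\delta$ whose horizon satisfies

$$
\mu^N(\mu-1)\delta<a/8. \tag{15}
$$

Then $N=O(\ln(1/\delta))$, so $N\delta\le\vartheta/16$ for small $\delta$. We exhibit a feasible state that has no feasible successor.

**A feasible state.** Let $(u_k,v_k)$ minimize $u$ over $\mathbb W_k$. Then $-1\le u_k\le-1+\delta$ and $\|v_k\|_\infty\le\delta/\vartheta$. Apply these inputs from the initial state that is determined by

$$
p_N=1+\tfrac34a,\qquad q_0=\tfrac12\Pi^{-(N+1)}e_1 .
$$

Backward recursion for $p$ and forward recursion for $q$ give

$$
1-\delta\le p_k\le1+\tfrac34a\mu^{k-N},\qquad \|q_k-\Pi^kq_0\|_\infty\le\tfrac1{16}\qquad(0\le k\le N).
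$$

The number $e_1^\top\Pi^kq_0$ equals $\frac12$ if $k\equiv N+1\pmod\nu$ and vanishes otherwise. In the first case, $k\le N+1-\nu$, and hence $p_k\le1+a/4$. In both cases,

$$
0\le p_k+a\,e_1^\top q_k\le1+\tfrac{13}{16}a,\qquad \|q_k\|_\infty\le\tfrac9{16}.
$$

For small $\delta$, all these states lie in $(1-\delta)\mathbb X$. Therefore $(p_0,q_0)\in\mathcal F$.

**No feasible successor.** Suppose that an input $(u,v)\in\mathbb U$ leads to a state that admits a plan $(p',q',u',v')$. From $p_0\ge1-\delta$ and $u\ge-1+\vartheta\|v\|_\infty$ we obtain

$$
p_0'-p_0=(\mu-1)(p_0+u)\ge a\|v\|_\infty-(\mu-1)\delta .
$$

The minimality of $u_k$ and the inclusion $\mathbb W_k\subseteq\mathbb U$ imply

$$
u_k'-u_k\ge\max\{0,\ \vartheta\|v_k'\|_\infty-\delta\}.
$$

Put $E=\|v\|_\infty+\sum_{k<N}\|v_k'\|_\infty$. Using (15) and $N\delta\le\vartheta/16$, we find

$$
\begin{aligned}
p_N'-p_N&=\mu^N(p_0'-p_0)+(\mu-1)\sum_{k<N}\mu^{N-1-k}(u_k'-u_k)\\
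&\ge aE-\mu^N(\mu-1)\delta-N(\mu-1)\delta\ \ge\ aE-\tfrac3{16}a .
\end{aligned}
$$

On the other hand, $e_1^\top q_N'\ge\frac12-E$, because $\Pi^{N+1}q_0=\frac12e_1$. Together, these estimates give

$$
p_N'+a\,e_1^\top q_N'\ge1+\tfrac{17}{16}a,
$$

which violates the state constraint. Hence no recursively feasible scheme of depth $\delta$ satisfies (15). With (14), this proves (12).

**Asymptotics.** Letting $\mu\downarrow1+1/L$ shows that the left side of (13) is at least $L\ln(L/16)-1$ for $L\ge16$. For the upper bound, use Theorem 1 with $c=1-\beta$, a fixed $\tau$, and $\omega=1-s$, where $s=1/\ln L$. Since $\gamma\ge2$,

$$
\frac\gamma c\le2L,\qquad \mu_\omega-1=\frac{(1-s)(1-\beta)}{\gamma-1+s}\ge\frac{1-s}{(1+s)L}.
$$

Substitution into (8) yields $m+1\le(1+o(1))L\ln L$. □

### 5.3 An irrational rotation

Theorem 1 holds for arbitrary real data, whereas Theorem 2 needs an arithmetic assumption.

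**Theorem 5.** *Let $f(\delta)\to\infty$ as $\delta\to0$, however slowly. There is a plant with three states for which $N^\star(\delta)\to\infty$, but $N^\star(\delta)\le f(\delta)$ along a sequence $\delta\to0$.*

*Proof.* Let $O_\phi$ be the planar rotation by $\phi$, and consider

$$
p^+=3p+2u,\qquad q^+=O_\phi q+v,\qquad \mathbb X=[-1,1]^3,\qquad \mathbb U=\{|u|+\|v\|_1\le1\}.
$$

**The sets $\mathcal C_N$.** Starting from $q_0=q\in[-1,1]^2$, let $q_{k+1}$ be the Euclidean projection of $O_\phi q_k$ onto this square. Put

$$
v_k=q_{k+1}-O_\phi q_k,\qquad W_N(q)=\sum_{k<N}2\cdot3^{-k-1}\|v_k\|_1 .
$$

As $\|q_k\|_2\le\sqrt2$, each projection changes at most one coordinate. Hence $\|v_k\|_1\le\sqrt2-1$ and $W_N<1$. The projection and its residual map are nonexpansive, so $W_N$ is $\sqrt2$-Lipschitz in the Euclidean norm.

Every $q'$ in the square satisfies $\|q'-O_\phi q\|_1=\|q'-q_1\|_1+\|v_0\|_1$. By the Lipschitz bound, $q'=q_1$ therefore minimizes $2\|q'-O_\phi q\|_1+W_{N-1}(q')$. Induction shows that $W_N(q)$ is the minimum of its defining sum over all corrections that keep $q$ in the square. In particular, $W_N$ and its limit $W_\infty$ are convex.

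For given $v$ with $\|v\|_1\le1$, the largest attainable successor of $s=1-|p|$ is $\min\{1,3s-2\|v\|_1\}$. Any trajectory that meets the constraints for $N$ steps thus has $s_0\ge W_N(q)$. Conversely, if $s_0\ge W_N(q)$, the correction $v_0$ allows $s_1\ge W_{N-1}(q_1)$. This proves

$$
\mathcal C_N=\{(p,q)\in\mathbb X\mid |p|+W_N(q)\le1\},\qquad 0\le N\le\infty. \tag{16}
$$

**Rational angles.** In the rotating frame, the points $O_\phi^{-k}q_k$ are successive projections onto squares circumscribed about the unit circle. A nontrivial step moves a point in the direction $-n$ to a point $z$ with $n^\top z=1$ and $\|z\|_2\le\sqrt2$, where $n$ is a unit vector.

Such a step preserves every inequality $\tilde n^\top(\cdot)\le1$ with $\|\tilde n\|_2=1$. This is immediate if $\tilde n^\top n\ge0$. Otherwise $\|n+\tilde n\|_2\le\sqrt2$, so $(n+\tilde n)^\top z\le2$ and $\tilde n^\top z\le1$. If $\phi=2\pi i/j$ with integers $i$ and $j\ge1$, all the squares occur within $j$ steps. Thus $v_k=0$ for $k\ge j$.

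**Nearby angles.** Let $\Delta=|\phi-2\pi i/j|$. By nonexpansiveness, the corrections for the two angles differ by at most $2(k+1)\Delta$ in the $1$-norm at step $k$. For the angle $\phi$, it follows that

$$
W_\infty-W_j\le4\Delta\sum_{k\ge0}(k+1)3^{-k-1}=3\Delta .
$$

Convexity, $W_\infty(0)=0$, and (16) now give $g_j\le3\Delta$.

Choose $\delta_j\to0$ with $f(\delta_j)\ge2j$. The angles that satisfy $3|\phi-2\pi i/j|<\delta_j$ for infinitely many $j$, each with some $i$, form a dense $G_\delta$ set. By Baire's theorem, this set contains an irrational multiple $\phi$ of $\pi$. For this angle, $H(\delta_j)\le j$ infinitely often. By Theorem 1, $N^\star(\delta_j)\le j+O(1)\le f(\delta_j)$ infinitely often.

Finally, the face $p=1$ of $\mathcal C_\infty$ consists of those $q$ whose entire orbit under $O_\phi$ stays in the square. For irrational $\phi/\pi$, this is the unit disk. So $\mathcal C_\infty$ is not a polytope, and $N^\star(\delta)\ge H(\delta)\to\infty$. □

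### 5.4 The spring-mass-damper chain

The benchmark of [1] reads

$$
p^+=p+0.1\,v,\qquad v^+=v+0.1\,(Dp-v+u),
$$

where $D$ is a second-difference matrix with $\|D\|_\infty\le4$. The states are bounded by $\frac52$ and the inputs by $1$. With $s=p+v$ and $u=-Dp-s/2$, we get $p^+=0.9p+0.1s$ and $s^+=0.95s$. Thus

$$
\mathbb Z=\{\|p\|_\infty\le\tfrac4{17},\ \|s\|_\infty\le\tfrac2{17}\}
$$

satisfies (1) with $\beta=0.95$ and $\gamma=42.5$, which gives $L=830$. Theorem 1 and Lemma 2 therefore certify one horizon for any number of carts. This a priori horizon is far longer than the value $N=100$ used in [1], since it must cover every plant of the class.

## 6 Conclusions and Outlook

For stabilizable plants with bounded polyhedral constraints, the separable margins of [1] can replace the terminal region. On every such plant, no other tightening of the same small depth saves more than a bounded number of stages. The same holds for terminal regions inside a fixed multiple $\theta\,\mathcal C_\infty$, $\theta<1$, if they are to cover $(1-\delta)\mathcal C_\infty$. Theorems 3 and 4 determine the worst-case leading coefficient and, asymptotically, the worst-case additive term.

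Stability under the quadratic cost has been established here only for horizons of order $\ln(1/\delta)$. We do not know whether $H(\delta)+O(1)$ stages also suffice for stability. The worst-case additive term in a fixed state dimension also remains to be determined.

## References

[1] J. Shi, Y. Jiang, J. Oravec, and B. Houska, "Parallel MPC for linear systems with state and input constraints," arXiv:2207.00037, 2022.

[2] Y. Jiang, J. Oravec, B. Houska, and M. Kvasnica, "Parallel MPC for linear systems with input constraints," *IEEE Transactions on Automatic Control*, vol. 66, no. 7, 2021.

[3] E. Kerrigan and J. Maciejowski, "Invariant sets for constrained nonlinear discrete-time systems with application to feasibility in model predictive control," in *IEEE Conference on Decision and Control*, 2000.

[4] J. Löfberg, "Oops! I cannot do it again: Testing for recursive feasibility in MPC," *Automatica*, vol. 48, no. 3, 2012.

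[5] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, 2014.

[6] J. Köhler, M. Müller, and F. Allgöwer, "A novel constraint tightening approach for nonlinear robust model predictive control," in *American Control Conference*, 2018.

[7] M. Perez, I. Sanchez, F. Fele, and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017, 2026.

[8] F. Blanchini, "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions," *IEEE Transactions on Automatic Control*, vol. 39, no. 2, 1994.

[9] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Transactions on Automatic Control*, vol. 62, no. 7, 2017.

[10] M. Schulze Darup and M. Cannon, "On the computation of λ-contractive sets for linear constrained systems," *IEEE Transactions on Automatic Control*, vol. 62, no. 3, 2017.

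[11] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," in *IEEE Conference on Decision and Control*, 2022.

[12] L. Chisci, J. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, no. 7, 2001.

[13] H.-N. Nguyen, *Constrained Control of Uncertain, Time-Varying, Discrete-Time Systems: An Interpolation-Based Approach*. Springer, 2014.

[14] D. Chmielewski and V. Manousiouthakis, "On constrained infinite-time linear quadratic optimal control," *Systems & Control Letters*, vol. 29, no. 3, 1996.
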